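# Posterior Sampling Learns Every Smoothed POMDP in Quasi-Polynomially Many Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for reinforcement learning with a hidden state are either exponential in the episode length or rest on a structural condition such as observability. We show that a little randomness in the rewards can replace such conditions. Consider any prior under which the mean rewards at each step have conditional density at most $1/\sigma$, while the transitions and observations are arbitrary. Unmodified posterior sampling for reinforcement learning (PSRL) then has expected regret
$$(SAZ/\sigma)^{O(\log S\,\cdot\,\log (S\log K))}\;\tau^3\sqrt K\,\log(\tau K)$$
over $K$ episodes of length $\tau$, where $S$, $A$ and $Z$ count hidden states, actions and observations. The bound is polynomial when $S$ is fixed. Nothing is assumed about rank, reachability or mixing. If the randomness lies instead in a sensor with at least three symbols, PSRL with occasional random actions satisfies a similar bound with rate $K^{2/3}$. In contrast, optimism over the support of the prior can suffer linear regret for exponentially many episodes.

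## 1 Introduction

We study an agent that interacts in repeated episodes with an unknown partially observable Markov decision process (POMDP). The agent never sees the state, so it may be unable to tell whether an exploratory action has led anywhere new.

When the state is visible, posterior sampling [2, 3] explores efficiently. PSRL draws one model from the posterior in each episode and acts optimally for that model. Osband, Russo and Van Roy [1] proved a polynomial bound on its expected regret for every prior, and Goo and Hong [5] have recently established its minimax optimality. The authors of [1] also argued that the method should extend to richer settings, where efficient optimistic algorithms are hard to design.

Partial observability appears to block this program. A POMDP can conceal a combination lock that gives no sign of progress until the last step [6]. Tang et al. [7] bound the expected regret of PSRL in general POMDPs by a polynomial multiple of $\sqrt{(AZ)^\tau K}$. They also show that every algorithm suffers regret of order $\sqrt{A^{\tau-1}K}$ under some prior with two states. Better bounds have required structure: the state is revealed by a few future observations [8, 9], decoded from a few past ones [10], or disclosed after the episode [11]. The B-stability condition of Chen, Bai and Mei [12] unifies many such assumptions.

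We replace structure by smoothing, in the sense of Spielman and Teng [13]. An adversary chooses the POMDP, and then only its rewards, or only its sensor, are perturbed at random. The transitions remain adversarial. They may merge states, leave states unreachable, or have singular values at every scale. In particular, the smoothed model can fail to be revealing for every window length. We prove that it is nevertheless learned in quasi-polynomially many episodes.

The closest smoothed results concern hidden Markov models. The idea that products of consecutive observations increase rank underlies the generic identifiability theorem of Allman, Matias and Rhodes [14]. Sharan et al. [15] give quantitative results for random emissions and sparse, well-conditioned transitions without short cycles. Bhaskara et al. [16] allow smoothed emissions of dimension $S^{\Omega(1)}$, again with sparse, well-conditioned transitions. These works recover the parameters of a stationary model, which cannot be done for arbitrary transitions.

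Our main step is a weaker conclusion that holds for all transitions. Over a window of polylogarithmic length, whatever information about the hidden state *survives* the window can be recovered from statistics observed *inside* it. We prove this by comparing volumes rather than least singular values. The passage to regret adapts the likelihood and elliptical potential arguments of [7, 9, 12].

## 2 Problem formulation

A POMDP $M$ has $S$ hidden states, $A\ge2$ actions, $Z\ge1$ observations and horizon $\tau$. An episode starts from $s_1\sim\rho$. At step $h$ the agent selects $a_h$. An observation $z_h$, a reward $y_h\in[0,1]$ and a state $s_{h+1}$ are then drawn from a joint law that depends on $(h,s_h,a_h)$. The agent sees $z_h$ and $y_h$. Let $r_h(s,a)$ be the mean reward. Let $B_h(a,z)$ be the matrix whose $(s',s)$ entry is the probability of $(z,s')$ given $(s,a)$.

A *word* $w$ is a sequence of action–observation pairs attached to consecutive steps. We write $B_w$ for the product of its matrices, with later steps on the left. A *history* $x$ is a word that starts at step 1, and $\alpha(x)=B_x\rho$.

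A policy $\mu$ maps histories to actions. Rewards are thus used for learning, and affect actions within an episode only if they are part of the observation. We write $x\in\mu$ if every action in $x$ is the one that $\mu$ prescribes. For each $h$,
$$\sum_{x\in\mu,\ |x|=h}\|\alpha(x)\|_1=1. \tag{1}$$

Let $V^M_\mu$ be the expected total reward of $\mu$, and let $\mu^M$ be a measurably chosen optimal policy. The true model $M^*$ is drawn from a prior $f$. An algorithm that executes $\pi_k$ in episode $k$ incurs
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^{M^*}_{\mu^*}-V^{M^*}_{\pi_k}\big),\qquad \mu^*=\mu^{M^*}.$$

We consider two kinds of prior, each with a parameter $\sigma\in(0,1]$.

**Smooth rewards.** Given $(s_h,a_h)$, the reward is independent of $(z_h,s_{h+1})$. For every fixed sequence of actions, each number $r_h(s,a_h)$ has density at most $1/\sigma$, conditionally on all the matrices $B$ and on the other numbers $r_{h'}(s',a_{h'})$.

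**Smooth sensor.** Here $Z\ge3$ and $B_h(a,z)=\mathrm{diag}(e_h(z|\cdot))\,P_h(a)$, where $P_h(a)$ is a transition matrix and $e_h(\cdot|s)$ is the law of the symbol emitted by the new state. For $z\ne z'$, each pair $(e_h(z|s),e_h(z'|s))$ has joint density at most $1/\sigma$, conditionally on all the matrices $P$ and on the other laws $e_{h'}(\cdot|s')$. Rewards are arbitrary.

For example, take any fixed or random POMDP of the appropriate form. Adding independent uniform noise of width $\sigma$ to its mean rewards gives smooth rewards, provided the means stay in $[0,1]$. Mixing each $e_h(\cdot|s)$, with weight $\varepsilon$, with an independent uniform point of the simplex gives a smooth sensor with $\sigma=\varepsilon^2/Z^2$. The original model may be stationary, but the noise is drawn separately at each step.

Unmarked norms are Euclidean or spectral. A nonnegative $S\times S$ matrix with column sums at most one is a contraction in $\ell_1$ and has spectral norm at most $\sqrt S$. The letter $C$ without a subscript denotes an absolute constant that may change from line to line.

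## 3 Posterior sampling under partial observability

We include an exploration rate $\eta$ in the algorithm. The choice $\eta=0$ is PSRL as in [1, 3, 7]. Let $\mu[h]$ follow $\mu$ before step $h$ and take uniformly random actions from step $h$ on.

> **Algorithm: PSRL with exploration rate $\eta$**
>
> For episodes $k=1,2,\dots$:
> 1. Draw $M_k$ from the posterior and compute $\mu_k=\mu^{M_k}$.
> 2. With probability $1-\eta$ execute $\mu_k$. Otherwise execute $\mu_k[h]$, with $h$ uniform on $\{1,\dots,\tau\}$.
> 3. Update the posterior with the observations and rewards.

### 3.1 Main results

Fix $K\ge2$ and set
$$b=\lceil\log_2S\rceil+1,\qquad n=\big\lceil\log_2\big(S\log_2(1+K)\big)\big\rceil,$$
$$\ell_0=\min\{S,\,bn\},\qquad \Gamma=(SAZ/\sigma)^{\ell_0}.$$

**Theorem 1.** *If $f$ has smooth rewards, then PSRL with $\eta=0$ satisfies*
$$\mathbb E[\mathrm{Regret}(K)]\le\Gamma^{C}\tau^3\sqrt K\,\log(\tau K).$$

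The algorithm has no tuning parameter, so this holds for all $K$ at once. It covers the case $Z=1$, in which a noisy reward is the only feedback.

Theorem 1 uses the information that rewards carry about the hidden state. Much of the literature excludes this by making the reward a known function of the observation and action [7, 9, 12]. The next theorem includes that model.

**Theorem 2.** *If $f$ has a smooth sensor, then PSRL with $\eta=K^{-1/3}$ satisfies*
$$\mathbb E[\mathrm{Regret}(K)]\le\Gamma^{C}\tau^4K^{2/3}\log(\tau K).$$

Dividing by $K$ gives a bound on sample complexity.

**Corollary 1.** *Let $0<\varepsilon\le1$. In either setting, after*
$$K=\exp\!\big(O(\log^3(SAZ\tau/\sigma\varepsilon))\big)$$
*episodes, a uniformly chosen past policy has expected suboptimality at most $\varepsilon$. For fixed $S$, a number of episodes polynomial in $A$, $Z$, $\tau$, $1/\sigma$ and $1/\varepsilon$ suffices.*

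Perturbations of inverse polynomial size therefore remove the exponential dependence on $\tau$ that is unavoidable in the worst case [6, 7]. Appendix A gives the corresponding guarantee for a learner that does not know $f$. All of these results count episodes. They assume exact sampling and planning, and planning in POMDPs is computationally hard [17].

## 4 True versus sampled POMDP

For the analysis only, attach to each reward an independently drawn bit $\tilde y\sim\mathrm{Bernoulli}(y)$. Let $H_k$ contain the algorithm's random choices, observations, rewards and bits before episode $k$. The bits do not change the posterior, so we have the following lemma of [1, 4].

**Lemma 1 (Posterior sampling).** *Given $H_k$, the models $M_k$ and $M^*$ have the same law. In particular, $M_k$ has law $f$ and*
$$\mathbb E[\mathrm{Regret}(K)]\le\eta\tau K+\mathbb E\sum_{k=1}^K\big(V^{M_k}_{\mu_k}-V^{M^*}_{\mu_k}\big). \tag{2}$$

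Inequality (2) holds because $\mathbb EV^{M^*}_{\mu^*}=\mathbb EV^{M_k}_{\mu_k}$ and an exploratory episode costs at most $\tau$. We will also use that $M_k$ remains a smoothed model, however the data were collected. We now describe the property that smoothing provides.

A *probe* at step $h$ consists of a fixed sequence of actions, starting at that step, and a $[0,1]$-valued function $\varphi$ of the resulting observations and bits. In a given model we identify the probe with the row vector $t$ whose entry $t(s)$ is the expectation of $\varphi$ from $s_h=s$.

A policy $\mu$ *performs* the probe after $x\in\mu$ if it takes the probe's actions on every continuation where $\varphi$ can be nonzero. In that case
$$t\,\alpha(x)=\mathbb E_\mu\big[\mathbf 1\{\text{the episode begins with }x\}\,\varphi\big]. \tag{3}$$

Let $\ell=8\ell_0$. A *window* is a word on steps $i\ell+1,\dots,(i+1)\ell$, for an integer $i\ge0$ with $(i+1)\ell<\tau$.

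**Theorem 3 (Reconstruction).** *For each window $v$ there is a list $\mathcal T(v)$ of at most $2S\ell$ probes, which start at its first step, have length at most $\ell$, and are specified independently of the model and the prior. Let $T_v$ be the matrix with these rows. Let $\Lambda_v\ge1$ be the least number such that*
$$\|B_v\delta\|^2\le\Lambda_v^2\big(\|T_v\delta\|^2+\|\delta\|^2/K\big)\qquad\text{for all }\delta\in\mathbb R^S. \tag{4}$$
*With one choice of lists for each kind of smoothness, $\mathbb E\Lambda_v^4\le\Gamma^C$. For smooth rewards, any policy with $xv\in\mu$ performs every probe in $\mathcal T(v)$ after $x$.*

Write $\Lambda^M=\max_v\Lambda_v$, with $\Lambda^M=1$ if there are no windows. There are at most $\tau(AZ)^\ell$ windows, so Lemma 1 gives
$$\mathbb E(\Lambda^{M_k})^4=\mathbb E(\Lambda^{M^*})^4\le\tau\Gamma^C. \tag{5}$$
Let $Y$ be $T_v$ stacked on $I/\sqrt K$. Then $B_v=(B_vY^+)Y$, and $\|B_vY^+\|\le\Lambda_v$ by (4). Hence
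$$B_v=L_vT_v+R_v,\qquad\|L_v\|\le\Lambda^M,\qquad\|R_v\|\le\Lambda^M/\sqrt K. \tag{6}$$

## 5 Analysis

Sections 5.1 and 5.2 prove Theorem 3. Sections 5.3 and 5.4 deduce the regret bounds.

### 5.1 Comparing volumes within a block

Fix a window and a *block* of $b$ consecutive steps inside it. Number these steps $1,\dots,b$, with pairs $(a_j,z_j)$. Define matrices as follows.

- For smooth rewards, let $C_1=I$, $C_{j+1}=B_j(a_j,z_j)$, $D_j^0=I$ and $D_j^1=\mathrm{diag}(r_j(\cdot,a_j))$.
- For a smooth sensor, fix symbols $z_j'\ne z_j$. Let $C_j=P_j(a_j)$, $C_{b+1}=I$, $D_j^0=\mathrm{diag}(e_j(z_j|\cdot))$ and $D_j^1=\mathrm{diag}(e_j(z_j'|\cdot))$.

In both cases the matrix of the block is
$$G=C_{b+1}D_b^0C_b\cdots D_1^0C_1 .$$
Let $W$ be the matrix with the $2^{b-1}<2S$ rows
$$\mathbf 1^\top D_b^1C_b\,D_{b-1}^{i_{b-1}}C_{b-1}\cdots D_1^{i_1}C_1,\qquad i_1,\dots,i_{b-1}\in\{0,1\}.$$

Each row is a probe with actions $a_1,\dots,a_b$. For a sensor, $\varphi$ is the indicator of a string of symbols. For rewards, $\varphi$ is the indicator of $z_1,\dots,z_{b-1}$ times a product of reward bits, so a policy that follows the word performs the probe.

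In this subsection we condition on the dynamics, meaning all $B$ for rewards and all $P$ for a sensor. We also condition on the diagonal matrices of earlier steps in the window. "Fixed" means determined by this information. The *variables of state $s$ at step $j$* are the random entries among $D_j^0(s,s)$ and $D_j^1(s,s)$.

**Lemma 2.** *Let $p$ be a homogeneous polynomial of degree $d$ in the variables of one step, jointly affine in the variables of each state. Its coefficients may depend on the other steps. If $c$ is one of its coefficients and $0<\theta\le1/2$, then*
$$\mathbb E\big[|p|^{-\theta}\mid\text{other steps}\big]\le(8/\sigma)^{d\theta}|c|^{-\theta}.$$

*Proof.* A variable $\zeta$ with density at most $1/\sigma$ satisfies
$$\mathbb E|\zeta|^{-1/2}\le\sigma^{-1}\int_{-\sigma/2}^{\sigma/2}|u|^{-1/2}\,du=(8/\sigma)^{1/2}.$$
By Jensen's inequality, $\mathbb E|\zeta|^{-\theta}\le(8/\sigma)^\theta$.

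The case $d=0$ is trivial. Otherwise let $\xi$ be a variable in the monomial of $c$, and let $\xi'$ be the other variable of the same state, if there is one. Write $p=\xi p_1+\xi'p_2+p_0$ and condition on all other states. If $p_1\ne0$, then $p/p_1$ has density at most $1/\sigma$. For a sensor, this follows by integrating the joint density over $\xi'\in[0,1]$. The conditional expectation of $|p|^{-\theta}$ is therefore at most $(8/\sigma)^\theta|p_1|^{-\theta}$. Apply induction to $p_1$. ∎

Write $\mathrm{vol}(X)=\det(X^\top X)^{1/2}$ and $\kappa=(8S/\sigma)^{1/2}$. The next lemma says that the probes see any volume that survives the block.

**Lemma 3.** *For every fixed positive semidefinite $\Sigma$ there is a random $\lambda\ge1$, determined by the end of the block, such that $\mathbb E\lambda^{1/2}\le\kappa^{b+3}$ and*
$$\det\!\big(I+c\,G\Sigma G^\top/\lambda^2\big)\le\det\!\big(I+c\,W\Sigma W^\top\big)\qquad\text{for all }c>0.$$

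*Proof.* For $1\le m\le2^{b-j}$ define $m\times S$ matrices by $W_{b,1}=\mathbf 1^\top D_b^1C_b$ and
$$W_{j,m}=\begin{pmatrix}W_{j+1,m_0}D_j^0C_j\\ W_{j+1,m_1}D_j^1C_j\end{pmatrix},\qquad m_0=\lceil m/2\rceil,\quad m_1=\lfloor m/2\rfloor .$$
Empty blocks are omitted, and empty determinants and volumes equal one. The matrix $W_{1,m}$ consists of $m$ different rows of $W$.

For an $S\times m$ matrix $X$ set
$$\nu_j(X)=\sup\ \mathrm{vol}\big(C_b\Theta_{b-1}C_{b-1}\cdots\Theta_jC_jX\big).$$
For rewards, every $\Theta_i$ is the identity. For a sensor, the supremum is over diagonal matrices with entries in $[0,1]$. Thus $\nu_j$ is a fixed function, and $\mathrm{vol}(GX)\le S^{m/2}\nu_1(X)$.

Let $\chi_j(X)=\nu_j(X)/|\det W_{j,m}X|$, read as zero if $\nu_j(X)=0$. We claim that every fixed $X$ satisfies
$$\mathbb E\,\chi_j(X)^{1/(2m)}\le\kappa^{b-j+1}. \tag{7}$$

For $j=b$, the determinant is a linear form with a coefficient of size at least $\nu_b(X)/S$, and Lemma 2 applies.

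Now let $j<b$ and $\nu_j(X)>0$. Put $Y=C_jX$ and $U_i=W_{j+1,m_i}$. The $U_i$ depend only on later steps. We will find fixed matrices $X_0,X_1$, with $m_0,m_1$ columns, such that:

- **(a)** $\nu_j(X)\le S^m\,\nu_{j+1}(X_0)\,\nu_{j+1}(X_1)$.
- **(b)** In the variables of step $j$, $\det W_{j,m}X$ is a polynomial as in Lemma 2, of degree at most $m$, with a coefficient equal to $\pm\det(U_0X_0)\det(U_1X_1)$.

For a set $J$ of states, let $E_J$ be the matrix of the corresponding coordinate columns.

*Smooth rewards.* Let $r=r_j(\cdot,a_j)$. Expanding the last $m_1$ rows gives
$$\det\begin{pmatrix}U_0Y\\U_1\mathrm{diag}(r)Y\end{pmatrix}=\sum_{|J|=m_1}\Big(\prod_{s\in J}r(s)\Big)\det(U_1E_J)\det\begin{pmatrix}U_0Y\\E_J^\top Y\end{pmatrix}. \tag{8}$$
Choose a rotation $(Q_0\ Q_1)$ of $\mathbb R^m$ such that $Q_0$ has $m_0$ columns and $E_J^\top YQ_0=0$. Let $Y_J$ be $YQ_0$ with its first column multiplied by $\det(E_J^\top YQ_1)$. The last determinant in (8) then equals $\det(U_0Y_J)$.

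This identity holds for arbitrary $U_0$, $U_1$ and $r$. Let $\Pi=C_b\cdots C_{j+1}$, and let the columns of $Q$ be an orthonormal basis of the range of $\Pi Y$. Apply (8) with $r=\mathbf 1$, and with $U_0,U_1$ replaced by the two row blocks of $Q^\top\Pi$. This gives
$$\nu_j(X)=\mathrm{vol}(\Pi Y)\le\sum_J\mathrm{vol}(\Pi Y_J)\,\mathrm{vol}(\Pi E_J).$$
Take $X_0=Y_J$ and $X_1=E_J$ for the largest term.

*Smooth sensor.* Expanding all rows writes $\det W_{j,m}X$ as a sum, over disjoint sets $J_0,J_1$ of sizes $m_0,m_1$, of the terms
$$\pm\det(E_{J_0\cup J_1}^\top Y)\det(U_0E_{J_0})\det(U_1E_{J_1})\prod_{s\in J_0}D_j^0(s,s)\prod_{s\in J_1}D_j^1(s,s).$$
These monomials are distinct. Split each $m$-element set $J$ as $J_0\cup J_1$ in a fixed way. For any matrix $\Pi$ and admissible $\Theta$, the Cauchy–Binet formula and Fischer's inequality give
$$\mathrm{vol}(\Pi\Theta Y)\le\sum_{|J|=m}|\det E_J^\top Y|\ \mathrm{vol}(\Pi E_{J_0})\,\mathrm{vol}(\Pi E_{J_1}).$$
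Hence $\nu_j(X)\le\sum_J|\det E_J^\top Y|\,\nu_{j+1}(E_{J_0})\nu_{j+1}(E_{J_1})$. For the largest term take $X_1=E_{J_1}$, and let $X_0$ be $E_{J_0}$ with its first column multiplied by $\det E_J^\top Y$.

In both cases, (a), (b) and Lemma 2 with $\theta=1/(2m)$ yield
$$\mathbb E\chi_j(X)^{1/(2m)}\le\kappa\ \mathbb E\big[\chi_{j+1}(X_0)^{1/(2m)}\,\chi_{j+1}(X_1)^{1/(2m)}\big],$$
where the second factor is absent if $m_1=0$. Hölder's inequality with exponents $m/m_0$ and $m/m_1$ completes the induction for (7).

Finally write $\Sigma=NN^\top$ with $N$ square. For any matrix $F$ with $S$ columns,
$$\det(I+cF\Sigma F^\top)=\sum_{m=0}^Sc^m\sum_{|J|=m}\mathrm{vol}(FNE_J)^2. \tag{9}$$
For $1\le m\le S$, let $X^{(m)}$ maximize $\nu_1$ among the matrices $NE_J$ with $|J|=m$. Set
$$\lambda=S\max\Big\{1,\ \max_m\chi_1(X^{(m)})^{1/m}\Big\}.$$
Then, almost surely,
$$\sum_{|J|=m}\mathrm{vol}(GNE_J)^2\le S^{2m}\nu_1(X^{(m)})^2\le\lambda^{2m}\,\mathrm{vol}(WX^{(m)})^2 .$$
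Comparing (9) term by term proves the determinant inequality. By (7), $\mathbb E\lambda^{1/2}\le\sqrt S(1+S\kappa^b)\le\kappa^{b+3}$. ∎

### 5.2 Halving the hidden information

Lemma 3 alone does not give reconstruction. A direction that disappears during the block could cancel the signal of one that survives. We remove this interference by repetition.

The potential below can be read as the Gaussian information still hidden in the state. A block reveals at least as much as it leaves hidden. The two amounts together cannot exceed what was hidden before, so each block halves the potential.

*Proof of Theorem 3.* Divide the window into eight segments of length $\ell_0$. For a segment with matrix $F$, we construct a matrix of probes $T$ and a number $\theta\ge1$, determined by the end of the segment, such that
$$\|F\delta\|^2\le\theta^2\big(\|T\delta\|^2+\|\delta\|^2/K\big)\ \text{ for all }\delta,\qquad\mathbb E\theta^{1/2}\le\Gamma^C. \tag{10}$$
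The expectation is conditional on the dynamics and on earlier segments.

*Case $\ell_0=bn$.* Divide the segment into $n$ blocks, with matrices $G_i$ and $W_i$ as above. Start from $F_0=I$, $\Omega_0=I/K$ and $\theta_0=1$. In block $i$, apply Lemma 3 to $\Sigma_i=F_{i-1}\Omega_{i-1}^{-1}F_{i-1}^\top$ to obtain $\lambda_i$. Set
$$F_i=G_iF_{i-1},\qquad\Omega_i=\Omega_{i-1}+\frac{F_{i-1}^\top W_i^\top W_iF_{i-1}}{(2S\theta_{i-1})^2},\qquad\theta_i=2S\lambda_i\theta_{i-1},$$
and define
$$\Phi_i=\log\frac{\det(\Omega_i+F_i^\top F_i/\theta_i^2)}{\det\Omega_i},\qquad\Psi_i=\log\frac{\det\Omega_i}{\det\Omega_{i-1}}.$$

Since $\|W_i\|^2\le2S^2$ and $\|G_i\|^2\le S$,
$$\Omega_i+F_i^\top F_i/\theta_i^2\ \preceq\ \Omega_{i-1}+F_{i-1}^\top F_{i-1}/\theta_{i-1}^2 .$$
Taking determinants gives $\Phi_i+\Psi_i\le\Phi_{i-1}$. On the other hand, $\Omega_i\succeq\Omega_{i-1}$ and Lemma 3 give
$$\Phi_i\le\log\det\Big(I+\frac{G_i\Sigma_iG_i^\top}{\theta_i^2}\Big)\le\log\det\Big(I+\frac{W_i\Sigma_iW_i^\top}{(2S\theta_{i-1})^2}\Big)=\Psi_i .$$
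Thus $\Phi_i\le\Phi_{i-1}/2$.

As $\Phi_0=S\log(1+K)$, we obtain $\Phi_n\le\log2$. This forces $F_n^\top F_n\preceq\theta_n^2\Omega_n$. Let $T$ stack the matrices $W_iF_{i-1}$. Its rows are probes that first check the observations of the earlier blocks, and $\Omega_n\preceq T^\top T+I/K$. Successive conditioning gives $\mathbb E\theta_n^{1/2}\le\kappa^{(b+4)n}\le\Gamma^C$. This proves (10).

*Case $\ell_0=S$.* Use the notation of Section 5.1 for a block of length $S$. Let
$$\delta_j=C_jD_{j-1}^0C_{j-1}\cdots D_1^0C_1\delta,\qquad q_j=\mathbf 1^\top D_j^1,$$
and let the rows of $T$ be the probes $\delta\mapsto q_j\delta_j$. We construct subspaces $\mathcal U_j$ of dimension at most $S-j+1$, and numbers $\theta_j$, both determined before step $j$. For every $\delta$, the vector $\delta_j$ will lie within $\ell_1$ distance $(\theta_j-1)\|T\delta\|$ of $\mathcal U_j$.

Start with $\mathcal U_1=\mathbb R^S$ and $\theta_1=1$. If $\mathcal U_j=\{0\}$, change nothing. Otherwise fix $u\in\mathcal U_j$ with $\|u\|_1=1$ and let $\gamma=|q_ju|\le1$. Lemma 2 gives $\mathbb E\gamma^{-1/2}\le\kappa$.

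A point $\zeta\in\mathcal U_j$ nearest to $\delta_j$ has $|q_j\zeta|\le\theta_j\|T\delta\|$. Moving it along $u$ into $\ker q_j$ costs at most $\theta_j\|T\delta\|/\gamma$. Since $C_{j+1}D_j^0$ is an $\ell_1$ contraction, we may take
$$\mathcal U_{j+1}=C_{j+1}D_j^0(\mathcal U_j\cap\ker q_j),\qquad\theta_{j+1}=2\theta_j/\gamma.$$
After $S$ steps the subspace is zero. Thus (10) holds with $\mathbb E\theta^{1/2}\le(2\kappa)^S\le\Gamma^C$.

*Combining the segments.* Let $\mathcal T(v)$ contain the probes of all eight segments, each preceded by the actions and observation checks of the earlier segments. The products before and after any segment have norm at most $\sqrt S$. Hence $\Lambda_v\le S\theta^{(i)}$ for each segment $i$, and
$$\Lambda_v^4\le S^4\prod_{i=1}^8(\theta^{(i)})^{1/2}.$$
Successive conditioning and (10) complete the proof. ∎

### 5.3 Rewriting regret in terms of prediction error

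Fix a true model $M$ and a second model $M'$, whose quantities carry primes. Let $\mathbb P_\pi^M$ be the law of the actions, observations and bits of one episode under $\pi$. Define
$$d_\mu(M,M')=\begin{cases}\|\mathbb P_\mu^M-\mathbb P_\mu^{M'}\|_1&\text{for smooth rewards},\\[2pt] \max_h\|\mathbb P_{\mu[h]}^M-\mathbb P_{\mu[h]}^{M'}\|_1&\text{for a smooth sensor}.\end{cases}$$

The hidden states of the two models need not correspond. We link them by feeding the true probe values into the reconstruction (6) of $M'$:
$$\hat\alpha(\emptyset)=\rho',\qquad\hat\alpha(xv)=L_v'T_v\alpha(x).$$
The *prediction error* of a probe $t$ after $x$ is $\epsilon_t(x)=t'\hat\alpha(x)-t\alpha(x)$.

Fix a policy $\mu$. Below, $x$ ranges over histories in $\mu$ whose length is a multiple of $\ell$ and less than $\tau$. Let $\mathcal R(x)$ contain the reward probes $r_{|xu|+1}(\cdot,\mu(xu))^\top B_u$, for $xu\in\mu$ with $|u|<\ell$ and $|xu|<\tau$. Let the row vector $\beta'(x)\in[0,\tau]^S$ give the remaining value in $M'$, from each hidden state, when $\mu$ continues after $x$. Then
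$$V_\mu^M=\sum_x\sum_{t\in\mathcal R(x)}t\alpha(x),\qquad\beta'(x)=\sum_{t\in\mathcal R(x)}t'+\sum_w\beta'(xw)B_w',$$
where $w$ ranges over windows with $xw\in\mu$. Multiply the second identity by $\hat\alpha(x)$ and sum over $x$. Since $V_\mu^{M'}=\beta'(\emptyset)\rho'$, we obtain
$$V_\mu^{M'}-V_\mu^M=\sum_x\Big[\sum_{t\in\mathcal R(x)}\epsilon_t(x)+\sum_w\beta'(xw)\big(B_w'\hat\alpha(x)-\hat\alpha(xw)\big)\Big]. \tag{11}$$
By (6),
$$B_w'\hat\alpha(x)-\hat\alpha(xw)=L_w'\big(\epsilon_t(x)\big)_{t\in\mathcal T(w)}+R_w'\hat\alpha(x). \tag{12}$$

Each prediction error is linear in the true state vector one window earlier:
$$\epsilon_t(xv)=g_{v,t}\,\alpha(x),\qquad g_{v,t}=t'L_v'T_v-tB_v .$$
To include the start of the episode, we also allow $x=v=\emptyset$, with $g_{\emptyset,t}=(t'\rho')\mathbf 1^\top-t$. Over all policies there are at most $\tau\Gamma^C$ pairs $(v,t)$, and $\|g_{v,t}\|\le\Gamma^C\Lambda'$.

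Define the seminorm
$$N_{v,t}^\mu(g)=\sum_x|g\,\alpha(x)|,$$
where the sum is over $x$ with $xv\in\mu$. For smooth rewards, we keep only those $x$ for which $\mu$ performs $t$ after $xv$. By Theorem 3, this restriction loses no term of (11) and (12). Using (1), (6) and $\|\hat\alpha(xv)\|\le\Gamma^C\Lambda'\|\alpha(x)\|_1$, we conclude that
$$|V_\mu^{M'}-V_\mu^M|\le\Gamma^C\tau\Lambda'\sum_{(v,t)}N_{v,t}^\mu(g_{v,t})+\Gamma^C\tau^2\Lambda'^2/\sqrt K. \tag{13}$$

The vectors $g_{v,t}$ do not depend on the policy, and the seminorms do not depend on $M'$. The next lemma therefore lets us control the current model using earlier policies.

**Lemma 4.** *For every policy $\mu$,*
$$N_{v,t}^\mu(g_{v,t})\le\Gamma^C\Lambda'\big(d_\mu(M,M')+K^{-1/2}\big).$$

*Proof.* Applying (6) in $M'$ gives
$$g_{v,t}\alpha(x)=t'L_v'\big(T_v\alpha(x)-T_v'\alpha'(x)\big)-t'R_v'\alpha'(x)+\big(t'\alpha'(xv)-t\alpha(xv)\big).$$
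For $v=\emptyset$ only the last term is present. By (1), the absolute values of the middle terms sum to at most $\Lambda'\sqrt{S/K}$.

For smooth rewards, $\mu$ performs each $q\in\mathcal T(v)$ after each $x$ in the sum. Different histories are disjoint events, so (3) gives
$$\sum_x|q\alpha(x)-q'\alpha'(x)|\le d_\mu(M,M').$$
The last term is bounded in the same way.

For a smooth sensor, use $\mu[h]$, where $h$ is the first step of the probe. This policy takes the probe's actions with a probability that does not depend on the model and is at least $A^{-\ell}$. The same sums are then at most $A^\ell d_\mu(M,M')$. ∎

Appendix B combines (13) and Lemma 4 into a deterministic bound.

**Lemma 5.** *For any model $M$, models $M_1,\dots,M_K$ and policies $\mu_1,\dots,\mu_K$, let $Y_k=\sum_{j<k}d_{\mu_j}(M,M_k)^2$. Then*
$$\sum_{k=1}^K|V_{\mu_k}^{M_k}-V_{\mu_k}^M|\le\Gamma^C\tau^2\Big(\log(1+K)\sum_{k=1}^K(\Lambda^{M_k})^4(1+Y_k)\Big)^{1/2}.$$

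### 5.4 Likelihood confidence sets

It remains to bound $Y_k$. We follow the likelihood argument of [7, 9]. As in [1], the confidence sets appear only in the analysis.

The laws $\mathbb P_\pi^M$ depend on $\rho$ and on the laws of $(z,\tilde y,s')$ given $(h,s,a)$. These are $\tau SA+1$ probability vectors, each of dimension at most $2SZ$. Let $\varepsilon=1/((\tau+1)K)$. Round each entry up to a multiple of $\varepsilon/(2SZ)$ and renormalize, to obtain a model $\bar M$.

No entry decreases by more than a factor $1+\varepsilon$. Hence $\mathbb P_\pi^{\bar M}\ge e^{-1/K}\mathbb P_\pi^M$ for every $\pi$, and $d_\mu(M,\bar M)\le2/K$. The set $\mathcal N$ of rounded models satisfies $\log|\mathcal N|\le\Gamma^C\tau\log(\tau K)$.

The *record* of an episode consists of its actions, observations and bits, together with the random choice in step 2 of the algorithm. Let $\mathcal L_k(M)$ be the likelihood of the first $k-1$ records. With $\delta=K^{-2}$, define
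$$\mathcal M_k=\Big\{M:\ \mathcal L_k(\bar M)\ge\frac{\delta}{e|\mathcal N|}\max_{N\in\mathcal N}\mathcal L_k(N)\Big\}.$$
Let $h_j^2(N)=1-\sum\sqrt{PQ}$, where $P$ and $Q$ are the laws of record $j$, given $\mu_j$, under $N$ and $M^*$.

Given $M^*$, for each $N$ both
$$\frac{\mathcal L_k(N)}{\mathcal L_k(M^*)}\qquad\text{and}\qquad\sqrt{\frac{\mathcal L_k(N)}{\mathcal L_k(M^*)}}\ \exp\sum_{j<k}h_j^2(N)$$
are nonnegative supermartingales starting at one. By Ville's inequality and a union bound, each family stays below $|\mathcal N|/\delta$, for all $k$ and $N$, with probability at least $1-\delta$.

Since $\mathcal L_k(\bar M^*)\ge\mathcal L_k(M^*)/e$, the first event implies $M^*\in\mathcal M_k$ for all $k\le K$. Lemma 1 then gives $\mathbb P(M_k\notin\mathcal M_k)\le\delta$.

Every $M\in\mathcal M_k$ has $\mathcal L_k(\bar M)/\mathcal L_k(M^*)\ge\delta/(e^2|\mathcal N|)$. On the second event it follows that
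$$\sum_{j<k}h_j^2(\bar M)\le1+\tfrac32\log(|\mathcal N|/\delta).$$

The squared $\ell_1$ distance between two laws is at most $8(1-\sum\sqrt{PQ})$. Hence $d_{\mu_j}(M^*,N)^2\le8c\,h_j^2(N)$, where $c=1$ for smooth rewards. For a smooth sensor we may take $c=\tau/\eta$, because $h_j^2$ averages over the recorded choice and each $\mu_j[h]$ has weight $\eta/\tau$. Therefore, with probability at least $1-2/K$,
$$1+Y_k\le c\,\Gamma^C\tau\log(\tau K)\qquad\text{for all }k\le K. \tag{14}$$

*Proof of Theorems 1 and 2.* Failure of (14) contributes at most $2\tau$ to (2). On its complement, apply Lemma 5, Jensen's inequality and (5). This gives
$$\mathbb E[\mathrm{Regret}(K)]\le\eta\tau K+2\tau+\Gamma^C\tau^3\sqrt{cK}\,\log(\tau K).$$
Take $(\eta,c)=(0,1)$ for Theorem 1, and $(\eta,c)=(K^{-1/3},\tau K^{1/3})$ for Theorem 2. ∎

## 6 A comparison with optimism

Perfectly concealed locks have probability zero under a smooth prior, but they can remain in its support. This separates posterior sampling from the usual form of optimism.

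Call an algorithm *uniformly optimistic* if it works as follows. In episode $k$ it forms a subset $\mathcal C_k$ of the support of $f$, and follows an optimal policy of a model with the largest optimal value in $\mathcal C_k$. The sets are valid for every $M$ in the support:
$$\mathbb P_M(M\in\mathcal C_k\text{ for all }k\le K)\ge3/4 .$$

**Theorem 4.** *For each $\tau\ge5$ there is a prior with smooth rewards, $S=3$, $A=2$, $Z=1$ and $\sigma=1/(8\tau)$, under which every uniformly optimistic algorithm has expected regret at least $K/32$ whenever $2\le K\le2^{\tau-4}$. Under the same prior, PSRL has expected regret at most $\tau^C\sqrt K\log K$.*

*Proof.* The states are *good*, *bad* and *safe*. The last two are absorbing, and the episode starts in *good*. With probability $1/2$ the model has a lock, with a uniformly random code $u\in\{0,1\}^{\tau-2}$.

At step 1, action 0 leads to *safe*. Action 1 leads to *good* if there is a lock, and to *bad* otherwise. At steps $2,\dots,\tau-1$, the state *good* persists if the action matches the code and becomes *bad* otherwise.

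Rewards are Bernoulli with means $\bar r_h(s)+\xi_h(s)$, where the $\xi_h(s)$ are independent and uniform on $[0,\sigma]$. All base means are $1/4$, except $\bar r_\tau(\text{safe})=1/2$ and $\bar r_\tau(\text{good})=3/4$. The claim for PSRL follows from Theorem 1, since $\ell_0\le3$.

Fix a model $M_0$ without a lock. Under $M_0$, some action sequence $(1,u)$ is tried with probability at most $K/2^{\tau-2}\le1/4$. Obtain $M_u$ from $M_0$ by adding this lock and setting $\xi_h(\text{good})=\xi_h(\text{bad})$ for $2\le h<\tau$. This model lies in the support, and it generates the same data as $M_0$ until $(1,u)$ is tried. With probability at least $1/2$ under $M_0$, it therefore belongs to every $\mathcal C_k$.

On this event the optimistic value is at least $\tau/4+1/2$. A policy that starts with action 0 has value at most $\tau/4+3/8$ in every model of the support. The algorithm thus always starts with action 1, and loses at least $1/8$ per episode in $M_0$. Averaging over the prior gives $K/32$. ∎

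## 7 Conclusion

Exponential lower bounds for learning in POMDPs do not survive a small perturbation of the rewards or the sensor at each step, however the transitions are chosen. With smooth rewards, the algorithm of [1] exploits this without any modification. The windows, probes and constants $\Lambda^M$ belong to the analysis alone.

We have not determined whether the quasi-polynomial factor can be made polynomial for arbitrary transitions. Our proof also leaves open the case of a binary sensor, the case of one perturbation shared by all steps, and whether Theorem 2 needs its random actions.

## References

[1] I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NIPS, 2013. arXiv:1306.0940.

[2] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[3] M. Strens. A Bayesian framework for reinforcement learning. ICML, 2000.

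[4] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

[5] T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

[6] A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. NIPS, 2016.

[7] D. Tang, D. Ye, R. Jain, A. Nayyar and P. Nuzzo. Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107.

[8] C. Jin, S. Kakade, A. Krishnamurthy and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.

[9] Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

[10] Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi. Provable reinforcement learning with a short-term memory. ICML, 2022.

[11] J. Lee, A. Agarwal, C. Dann and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML, 2023.

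[12] F. Chen, Y. Bai and S. Mei. Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.

[13] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

[14] E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[15] V. Sharan, S. Kakade, P. Liang and G. Valiant. Learning overcomplete HMMs. NIPS, 2017.

[16] A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS, 2019.

[17] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.

[18] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

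## A Learning without knowledge of the prior

**Corollary 2.** *Fix either kind of smoothness, the sizes, $\sigma$, $K$ and $\delta_0\in(0,1)$. There is one algorithm such that, for every smooth $f$, the following holds with probability at least $1-\delta_0$ over $M^*\sim f$. Its expected regret given $M^*$ is at most $\delta_0^{-1/2}$ times a bound of the form in Theorem 1 or 2.*

In particular, $f$ may be the perturbation of any single unknown POMDP.

*Proof.* Let $\mathcal G=\{M:(\Lambda^M)^4\le\tau\Gamma^C/\delta_0\}$, with the constant from (5). This set does not depend on $f$, and Markov's inequality gives $f(\mathcal G)\ge1-\delta_0$.

Replace the posterior draw by a model $M_k\in\mathcal G\cap\mathcal M_k$ whose optimal value is within $1/K$ of the supremum over that set. Choose arbitrarily if the set is empty. Keep the same exploration rate.

Fix $M^*\in\mathcal G$. On the two events of Section 5.4, we have $M^*\in\mathcal G\cap\mathcal M_k$ for all $k$, and (14) holds. Then $V_{\mu^*}^{M^*}\le V_{\mu_k}^{M_k}+1/K$, and Lemma 5 gives the bound. The complement of these events has probability at most $2/K^2$. ∎

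This does not contradict Theorem 4. The algorithm succeeds by using the analysis to discard badly conditioned models, so its confidence sets are not valid on the whole support.

## B Bounding the sum of prediction errors

We prove Lemma 5 by an elliptical potential argument of the kind used in [7, 12].

Fix a pair $(v,t)$. Write $N_k=N_{v,t}^{\mu_k}$ and $\Lambda_k=\Lambda^{M_k}$, and let $g_k$ be the vector $g_{v,t}$ for $M'=M_k$. John's theorem [18], applied modulo the null space of $N_k$, gives a positive semidefinite $Q_k$ with
$$gQ_kg^\top\le N_k(g)^2\le S\,gQ_kg^\top\qquad\text{for all row vectors }g .$$
By (1), $N_k(g)\le\|g\|$, so $Q_k\preceq I$.

Let $\bar Q_k=I+\sum_{j\le k}Q_j$ and $w_k=\mathrm{tr}(\bar Q_k^{-1}Q_k)$. Applying $1-u\le-\log u$ to the eigenvalues of $\bar Q_k^{-1}\bar Q_{k-1}$ gives
$$\sum_{k=1}^Kw_k\le\log\det\bar Q_K\le S\log(1+K).$$
By Lemma 4,
$$g_k\bar Q_kg_k^\top\le2\|g_k\|^2+\sum_{j<k}N_j(g_k)^2\le\Gamma^C\Lambda_k^2(1+Y_k).$$
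We also have $N_k(g_k)^2\le S\,w_k\,g_k\bar Q_kg_k^\top$. The Cauchy–Schwarz inequality now yields
$$\sum_{k=1}^K\Lambda_kN_k(g_k)\le\Gamma^C\Big(\log(1+K)\sum_{k=1}^K\Lambda_k^4(1+Y_k)\Big)^{1/2}.$$
Sum this over the at most $\tau\Gamma^C$ pairs in (13). The remaining term of (13) is covered by
$$\sum_{k=1}^K\Lambda_k^2/\sqrt K\le\Big(\sum_{k=1}^K\Lambda_k^4\Big)^{1/2}.\qquad∎$$
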